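\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Pro}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Exchangeable Prophet Inequality with Random Horizon:\\ The Optimal Number of Samples on the $\G$ Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a prophet inequality with random horizon, a gambler must select one of $H$ values online, knowing only the distribution of $H$, which is independent of the values. Giambartolomei, Mallmann-Trenn and Saona proved that if the values are \textit{iid} from a known distribution, and $H$ has mean $\mu$ and belongs to the $\G$ class of reliability theory, then a single threshold is a $(2-1/\mu)$-approximation of the expected maximum. This factor is tight on the class.

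We obtain the same factor, on the same class and with a single threshold, when the values are merely exchangeable and their distribution is unknown. The gambler is given $k^*(\mu)=\kappa\mu+O(1)$ samples, exchangeable with the values, where $\kappa\approx0.610$. For every $\mu>1$ the integer $k^*(\mu)$ is exactly optimal: with fewer samples no algorithm attains the factor under a geometric horizon, even for \textit{iid} values. For $\mu\ge2$ our rule uses only the mean of the horizon, and its guarantee follows from an inequality valid for every horizon of mean at least $2$.
\end{abstract}

\section{Introduction}
A prophet inequality measures what is lost by having to decide without foresight. A gambler inspects nonnegative values one at a time and may keep one of them, but only at the moment it appears. A prophet sees the whole sequence and keeps its maximum. An algorithm is \emph{$c$-competitive}, or a \emph{$1/c$-approximation}, if on every instance its expected return is at least $c$ times that of the prophet. It is \emph{single-threshold} if it fixes a threshold before the first value arrives and accepts the first value exceeding it, with ties broken at random.

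This paper asks how much must be assumed about the values, and how much must be known about them, when their number is random.

\subsection{Prophet inequality models}

\paragraph{IID Prophet Inequality.}
The number of values is fixed, and they are independent and identically distributed (\textit{iid}) according to a known distribution $\mathcal D$. The optimal competitive ratio is approximately $0.745$ \cite{HK,CFHOV}.

\paragraph{IID Prophet Inequality with Random Horizon.}
In this model (RH), due to Hajiaghayi, Kleinberg and Sandholm \cite{HKS}, the number of values is a random variable $H$ in $\N=\{1,2,\ldots\}$, called the \emph{horizon}. It is independent of the values, its distribution is known, and its mean $\mu$ is finite. A gambler who has not stopped by time $H$ receives nothing, while the prophet receives $M_H=\max(X_1,\ldots,X_H)$. The case $\mu=1$ is trivial, so we assume $\mu>1$ and write
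\[
s=\mu-1,\qquad \rho=1-\frac1\mu,\qquad \gamma=\frac1{2-1/\mu}=\frac1{1+\rho}.
\]

\paragraph{Exchangeable Prophet Inequality with Random Horizon.}
This is the model we study. An \emph{instance with $k$ samples} is a family of nonnegative integrable random variables
\[
X_{1-k},\ldots,X_0,\quad X_1,X_2,\ldots,
\]
independent of $H$, whose joint distribution is invariant under finite permutations. If $H$ is bounded, the family may end at the largest possible value of $H$. The samples $X_{1-k},\ldots,X_0$ are shown in advance, and neither player may select them. The gambler knows the distribution of $H$, but not that of the family.

Besides \textit{iid} values, this covers mixtures of \textit{iid} sequences. For bounded $H$ it also covers any sufficiently long list of values, chosen by an adversary or drawn from different distributions, that is shuffled uniformly and whose first $k$ entries serve as samples.

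\subsection{Previous bounds on the Prophet Inequality with Random Horizon}
Alijani, Banerjee, Gollapudi, Munagala and Wang \cite{ABGMW} showed that RH admits no constant approximation for general horizons. They gave a single-threshold $(2-1/\mu)$-approximation for horizons with increasing hazard rate. They also proved that under the geometric horizon of mean $\mu$, no algorithm has competitive ratio above $\gamma$ \cite[Theorem~2 of the arXiv version]{ABGMW}.

Giambartolomei, Mallmann-Trenn and Saona \cite{GMS} extended the positive result to a much larger class, introduced by Klefsj\"o \cite{Kl}.

\begin{definition}[$\G$ class]
A horizon $H$ belongs to $\G$ if $\E z^H\le\E z^G$ for all $z\in(0,1)$, where $G$ is geometric on $\N$ with the same mean as $H$.
\end{definition}

Their Theorem~1.1 states that RH has a single-threshold $(2-1/\mu)$-approximation for every $H\in\G$. The threshold is the upper $1/\mu$-quantile of $\mathcal D$, so the algorithm needs to know $\mathcal D$, and the analysis needs independence. Neither assumption can simply be dropped. For long deterministic horizons, which belong to $\G$, the best ratio without samples falls to $1/e$ if $\mathcal D$ is unknown \cite{CDFS}. The same happens if the values are exchangeable with a known joint distribution \cite{CDFSZ}.

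\subsection{Our contributions}
We strengthen \cite[Theorem~1.1]{GMS} by:
\begin{itemize}
\item Replacing independence with exchangeability, and knowledge of the distribution with about $0.61\mu$ samples, at no loss in the ratio.
\item Showing that our number of samples is the least possible on $\G$, for every $\mu>1$.
\item Bounding the ratio of our rule from both sides for every horizon with $\mu\ge2$, in $\G$ or not.
\end{itemize}

\begin{definition}[Best-sample rule]
Let $K$ be a bounded nonnegative integer random variable, independent of everything else. The rule $\tau_K$ uses the largest of $K$ samples as its threshold. If $K=0$ it accepts the first value.
\end{definition}

With the convention $0/0=1$, define
\begin{equation}\label{beta}
\beta_\mu(k)=\frac1\mu\sum_{j\ge0}\rho^j\frac{k}{k+j},\qquad
k^*(\mu)=\min\{k\in\N:\ \beta_\mu(k)\ge\gamma\}.
\end{equation}
The function $\beta_\mu$ increases from $\beta_\mu(0)=1/\mu<\gamma$ towards $1$. Let $\kappa\approx0.610$ be the unique solution of
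\[
I(\kappa)=\frac12,\qquad\text{where}\quad I(x)=\int_0^\infty\frac{x}{x+t}\,e^{-t}\,dt .
\]

\begin{theorem}\label{main}
For every $H\in\G$ with mean $\mu>1$ there is a random variable $K\in\{k^*(\mu)-1,k^*(\mu)\}$ such that the single-threshold rule $\tau_K$ is a $(2-1/\mu)$-approximation on every exchangeable instance with $k^*(\mu)$ samples. If $\mu\ge2$, the distribution of $K$ depends only on $\mu$. Moreover,
\begin{equation}\label{count}
\kappa\mu-2\le k^*(\mu)\le\lceil\kappa(\mu-1/2)\rceil .
\end{equation}
\end{theorem}

For example, $61$ samples suffice when $\mu=100$. Theorem~\ref{main} contains \cite[Theorem~1.1]{GMS}. Indeed, a gambler who knows $\mathcal D$ can generate the samples, and some realisation of the threshold does at least as well as the average.

Our second result shows that no sample can be saved, even by an algorithm that keeps learning from the values it rejects.

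\begin{theorem}\label{hard}
Let $H$ be geometric with mean $\mu>1$, and let $k\ge0$. Every randomised algorithm with $k$ samples has competitive ratio at most $\max\{\beta_\mu(k),0.47\}$ on \textit{iid} instances with an unknown, finitely supported distribution. In particular, no $(2-1/\mu)$-approximation exists if $k<k^*(\mu)$.
\end{theorem}

The $\G$ class enters the proof of Theorem~\ref{main} only through two numbers:
\begin{equation}\label{ab}
a=\E\frac{H}{K+H},\qquad b=\frac1\mu\,\E\sum_{j=0}^{H-1}\frac{K}{K+j}.
\end{equation}
Here $a$ is the ratio achieved by $\tau_K$ when all values are equal, and $b$ is the limiting ratio when nonzero values become very rare. Below the level $\gamma$, no exchangeable instance is worse than both of these.

\begin{theorem}\label{every}
Let $H$ be any horizon with mean $\mu\ge2$, and let $K\in\{m-1,m\}$ for some $m\in\N$. The competitive ratio of $\tau_K$ is at least $\min\{a,b,\gamma\}$ on exchangeable instances, and at most $\min\{a,b\}$ already on \textit{iid} instances. It therefore equals $\min\{a,b\}$ whenever this number is at most $\gamma$.
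\end{theorem}

Together, these results also give the exact cost of a moderate shortage of samples.

\begin{corollary}\label{curve}
Let $\mu\ge2$ and $\beta_\mu(k)\ge0.47$. The largest $c$ such that every $H\in\G$ of mean $\mu$ admits a $c$-competitive algorithm with $k$ samples is $\min\{\beta_\mu(k),\gamma\}$. This holds both for exchangeable instances and for \textit{iid} instances with unknown distribution.
\end{corollary}

\subsection{Our techniques}

\textbf{Third-order decomposition.} The proofs in \cite{ABGMW,GMS} compare the gambler with an ex-ante relaxation. We compare with the prophet directly. As in \cite{CDFSZ}, both returns are linear in the sequence of expected maxima. Under exchangeability the increments of this sequence are nonnegative, decreasing and convex. It is therefore a nonnegative combination of a linear function and truncated parabolas, the test functions of third-degree stochastic dominance \cite{Wh}.

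\textbf{Two regimes.} The main work is to prove the guarantee for each truncated parabola. Those that level off before twice the number of samples are controlled by $a$, through an inequality for deterministic horizons. The others are controlled by $b$, through a monotonicity argument. Neither step may lose anything, because for our choice of $K$ the geometric horizon has $a=b=\gamma$.

\textbf{Hard instance.} We adapt the Ramsey argument of Correa, D\"utting, Fischer and Schewior \cite{CDFS} to reach linear constraints of the kind used by Buchbinder, Jain and Singh \cite{BJS} for the Secretary Problem. An explicit supersolution then bounds the resulting discounted programme.

\subsection{Related work}
For a deterministic horizon $n$, samples from an unknown distribution were studied in \cite{CDFS,CDFSZ,RWW}, and samples from a shuffled adversarial list in \cite{KNR}. Taking the largest sample as the threshold is an idea from this literature, where it yields the ratio $1/2$ \cite{CDFS,RWW}.

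The closest earlier tool is the fresh-samples rule of \cite{CDFS}. With $n-1$ samples it stops with conditional probability $1/n$ at each step, and upon stopping it earns the expected maximum of $n$ draws. For integer $\mu$, taking $n=\mu$ and arguing as in \cite{GMS} gives the ratio $\gamma$ on $\G$ for \textit{iid} values. That rule changes its threshold at every step and uses $\mu-1$ samples. Theorem~\ref{main} keeps one threshold and reaches the minimum number of samples.

Exchangeable values without samples were studied by Elton and Kertz \cite{EK}, and finite mixtures more recently in \cite{AAIKS,FS}. The Secretary Problem with a random number of candidates goes back to \cite{PS}. Zhang and Jaillet \cite{ZJ} consider samples of that number, rather than of the values. Discounted \textit{iid} rewards \cite{KP} involve a different prophet, and the sample-based results of \cite{KLN} with geometric termination concern random walks.

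\subsection{Organisation of the paper}
Section~\ref{prelim} reduces the analysis to truncated parabolas. Theorems~\ref{every}, \ref{main} and~\ref{hard} are proved in Sections~\ref{secevery}, \ref{secG} and~\ref{sechard} respectively. The longer computations are given in full in the Supplementary materials.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
We write $x^+=\max(x,0)$ and $S(h)=\PP(H\ge h)$, so that $S(1)=1$ and $\sum_{h\ge2}S(h)=s$. For integers $j,k\ge0$ let
\[
y_j(k)=\frac k{k+j},\qquad y_j=\E\,y_j(K),\qquad \bar K=\E K,
\]
with $y_0(0)=1$. Then $\mu b=\sum_{j\ge0}S(j+1)y_j$. Let $T(x)=x(x+1)/2$ for $x\ge0$, and $T(x)=0$ otherwise. For $r\in\N$, the \emph{truncated parabola} of length $r$ is the nondecreasing function
\[
f_r(n)=\sum_{j=0}^{n-1}(r-j)^+=T(r)-T(r-n).
\]

\subsection{Probabilistic model}
While the game runs, the gambler learns nothing about $H$ except that it has not been passed. An algorithm is thus a stopping time $\tau$ based on the samples, the values and private coins, and its expected return is $\E[X_\tau;\tau\le H]$.

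To break ties, attach independent uniform marks $U_i$ to the $X_i$ and order the pairs $(X_i,U_i)$ lexicographically. Formally, $\tau_K$ is the first $t\ge1$ whose pair exceeds all pairs with indices $1-K,\ldots,0$. We apply it only to instances with enough samples for this to be defined.

Let $\psi(n)$ be the expected maximum of any $n$ members of the family, with $\psi(0)=0$. For a nonnegative function $f$ on the nonnegative integers with $f(0)=0$, define
\[
\Alg(f)=\sum_{j\ge0}S(j+1)\,\E\left[y_j(K)\frac{f(K+j+1)}{K+j+1}\right],\qquad \Pro(f)=\E f(H).
\]

\begin{lemma}\label{return}
We have $\PP(\tau_K\le H)=a$ and $\Alg(f)=\E[f(K+\tau_K);\tau_K\le H]$. The expected return of $\tau_K$ is $\Alg(\psi)$, and that of the prophet is $\Pro(\psi)$.
\end{lemma}
\begin{proof}
Condition on $K=k$ and fix $t$ with $S(t)>0$. The $k+t$ pairs with indices $1-k,\ldots,t$ are exchangeable and almost surely distinct. Their ranking is therefore uniform and independent of their unordered set. We have $\tau_K=t$ exactly when the last pair is the best and, if $t\ge2$, the best of the others is a sample. This event has probability
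\[
\frac{y_{t-1}(k)}{k+t}=y_{t-1}(k)-y_t(k),
\]
and conditionally on it $X_t$ has mean $\psi(k+t)$. The claims follow by summing over $t\le H$, since $H$ is independent of all the other variables.
\end{proof}

\subsection{Decomposition of the expected maximum}
\begin{lemma}\label{reduce}
If $c\le b$ and $\Alg(f_r)\ge c\,\Pro(f_r)$ for every $r\in\N$, then $\tau_K$ is $c$-competitive on exchangeable instances.
\end{lemma}
\begin{proof}
Relabel the family as $Z_1,Z_2,\ldots$ and put $\Delta(j)=\psi(j+1)-\psi(j)$. By exchangeability, the quantities
\[
\int_0^\infty\PP(Z_1,\ldots,Z_j\le x<Z_{j+1},\ldots,Z_{j+i})\,dx,\qquad i=1,2,3,
\]
equal $\Delta(j)$, $\Delta(j)-\Delta(j+1)$ and $\Delta(j)-2\Delta(j+1)+\Delta(j+2)$ respectively. Thus $\Delta$ is nonnegative, nonincreasing and convex. If the family is finite, extend $\Delta$ by repeating its last value, which preserves all three properties.

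Let $w_\infty=\lim_j\Delta(j)\ge0$ and $w_r=\Delta(r-1)-2\Delta(r)+\Delta(r+1)\ge0$. Telescoping twice gives $\Delta(j)=w_\infty+\sum_{r\ge1}w_r(r-j)^+$, and hence
\[
\psi(n)=w_\infty n+\sum_{r\ge1}w_rf_r(n).
\]
For $f(n)=n$ we have $\Alg(f)=\mu b\ge c\mu=c\,\Pro(f)$. Tonelli's theorem now gives $\Alg(\psi)\ge c\,\Pro(\psi)$.
\end{proof}

\section{The best-sample rule on arbitrary horizons}\label{secevery}
In this section we prove Theorem~\ref{every}. Throughout, $K\in\{m-1,m\}$, and we put
\[
c_k=\frac{k+1}{2k+1},\qquad \bar c=\E\,c_K .
\]

\begin{lemma}\label{cbar}
For every horizon, $\min\{a,\gamma\}\le\bar c$.
\end{lemma}
\begin{proof}
Direct expansion shows that
\[
\mu c_k-s\gamma-\frac{\mu}{k+\mu}=\frac{\mu(s-k)^2}{(2k+1)(2\mu-1)(k+\mu)}\ge0.
\]
Jensen's inequality in $H$ gives $a\le\E[\mu/(K+\mu)]$. Hence $\mu\bar c\ge s\gamma+a\ge\mu\min\{a,\gamma\}$.
\end{proof}

\subsection{Short parabolas}
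The key is an inequality for a deterministic horizon $h$, with a multiplier $\lambda$ that depends neither on $h$ nor on the value of $K$.

\begin{lemma}\label{pointwise}
Let $r=m+d$ with $1\le d\le m-1$, and let $\lambda=T(r)-T(2d+1)$. For $k\in\{m-1,m\}$ and every $h\in\N$,
\begin{equation}\label{cert}
\sum_{t=1}^h\frac{k\,f_r(k+t)}{(k+t-1)(k+t)}-c_kf_r(h)\ge\lambda\left(\frac h{k+h}-c_k\right).
\end{equation}
\end{lemma}
\begin{proof}[Idea of the proof]
The right-hand side vanishes at $h=k+1$. Up to that point we use $f_r(k+t)\ge f_r(k+1)$. Beyond it we bound the total shortfall of $f_r(k+t)$ from $T(r)$. Each case reduces to a quadratic inequality. The complete proof is in Appendix~\ref{apppoint}.
\end{proof}

\begin{lemma}\label{short}
If $0\le c\le\min\{a,\gamma\}$, then $\Alg(f_r)\ge c\,\Pro(f_r)$ for all $r\le2m-1$.
\end{lemma}
\begin{proof}
Since $K+\tau_K\ge m$, Lemma~\ref{return} gives $\Alg(f_r)\ge af_r(m)$. If $r\le m$, then $f_r(m)=T(r)\ge\Pro(f_r)$ and we are done.

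Otherwise let $d$ and $\lambda$ be as in Lemma~\ref{pointwise}. Since $d\le2d+1\le r$, we have $0\le\lambda\le f_r(m)$. If $\Pro(f_r)\le\lambda$, then $\Alg(f_r)\ge a\lambda\ge c\,\Pro(f_r)$. If $\Pro(f_r)>\lambda$, average \eqref{cert} over $k=K$ and $h=H$ and use Lemma~\ref{cbar}:
\[
\Alg(f_r)\ge\bar c\,(\Pro(f_r)-\lambda)+a\lambda\ge c\,\Pro(f_r).\qedhere
\]
\end{proof}

\subsection{Long parabolas}
For $c\ge0$ define
\[
B_c(r)=\sum_{j\ge0}S(j+1)\left[\left(ry_j-\bar K/2\right)^+-c\,(r-j)^+\right].
\]

\begin{lemma}\label{long}
If $0\le c\le b$, then $\Alg(f_r)-c\,\Pro(f_r)\ge B_c(2m)$ for all $r\ge2m$.
\end{lemma}
\begin{proof}
We have $f_r\ge0$, $f_r(n)/n\ge r-(n-1)/2$ and $y_j(K)(K+j)=K$. Therefore
\[
\E\left[y_j(K)\frac{f_r(K+j+1)}{K+j+1}\right]\ge\left(ry_j-\bar K/2\right)^+ .
\]
Since $\Pro(f_r)=\sum_jS(j+1)(r-j)^+$, it follows that $\Alg(f_r)-c\,\Pro(f_r)\ge B_c(r)$.

It remains to show that $B_c$ is nondecreasing from $2m$ on. For $r\ge2m$ and $j\le r$ we have $ry_j\ge r\bar K/(m+j)\ge\bar K/2$. So, as $r$ increases by one, the $j$th bracket changes by $y_j-c$ if $j\le r$, and does not decrease if $j>r$. Hence
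\[
B_c(r+1)-B_c(r)\ge\sum_{j=0}^rS(j+1)(y_j-c).
\]
The sequence $y_j$ is nonincreasing. If $y_r\ge c$, every term of this sum is nonnegative. If $y_r<c$, the sum is at least the full series, which equals $\mu(b-c)\ge0$.
\end{proof}

\begin{lemma}\label{base}
If $\mu\ge2$ and $0\le c\le\min\{a,\gamma\}$, then $B_c(2m)\ge0$.
\end{lemma}
\begin{proof}
The quantity $B_c(2m)$ decreases in $c$, and $\bar c\le m/(2m-1)$. By Lemma~\ref{cbar} it therefore suffices to treat
\[
\frac12\le c\le\min\left\{\gamma,\frac m{2m-1}\right\}.
\]
The brackets with $j\ge2m$ are nonnegative. For $j<2m$ the $j$th bracket is at least
\[
\phi_j(c)=2my_j-\bar K/2-c(2m-j),
\]
which is convex in $j\ge1$. For both $k=m-1$ and $k=m$,
\[
2m\,(y_m(k)-y_{m+1}(k))\le\frac12,\qquad\text{and, if $m\ge2$,}\qquad 2m\,(y_{m-1}(k)-y_m(k))=\frac m{2m-1}.
\]
So the minimum over $j\ge1$ is attained at $j=m$. This gives $\phi_j(c)\ge\phi_m(\gamma)$ for $j\ge1$, and clearly $\phi_0(c)\ge\phi_0(\gamma)$.

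Put $\eta=\gamma-1/2=1/(4s+2)$ and $\vartheta=\PP(K=m-1)$. Then $\bar K=m-\vartheta$ and $y_m=\frac12-\frac{\vartheta}{2(2m-1)}$, so
\[
\phi_0(\gamma)=m\left(\frac12-2\eta\right)+\frac\vartheta2,\qquad
\phi_m(\gamma)=-m\eta-\frac{\vartheta}{2(2m-1)}.
\]
The total weight $\sum_{j=1}^{2m-1}S(j+1)$ is at most $s$, and also at most $2m-1$. Apply the first bound to the first term of $\phi_m(\gamma)$ and the second bound to the second term. We obtain
\[
B_c(2m)\ge m\left(\frac12-2\eta\right)+\frac\vartheta2-sm\eta-\frac\vartheta2=m\eta(s-1)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{every}]
Take $c=\min\{a,b,\gamma\}$. Lemmas~\ref{short}, \ref{long} and~\ref{base} verify the hypothesis of Lemma~\ref{reduce}, which gives the lower bound.

For the upper bound, the instance $X_i\equiv1$ has ratio $a$. For \textit{iid} Bernoulli values of parameter $p$, the quantity $\psi(n)/p=(1-(1-p)^n)/p$ increases to $n$ as $p\downarrow0$. By monotone convergence the ratio tends to $b$.
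\end{proof}

For $\mu<2$ we will use the following substitute for Lemma~\ref{base}. Its proof is in Appendix~\ref{appsmall}.

\begin{lemma}\label{small}
If $\mu>1$, $m=1$ and $b=\gamma\le a$, then $B_\gamma(2)\ge0$.
\end{lemma}

\section{Single-threshold $(2-1/\mu)$-approximation on the $\G$ class}\label{secG}
In this section we prove Theorem~\ref{main}. We first translate the definition of $\G$ into bounds on $a$ and $b$.

\begin{lemma}\label{Gab}
If $H\in\G$, then for every $K$,
\[
b\ge\E\beta_\mu(K),\qquad \rho a\ge1-\E\beta_\mu(K),\qquad b+\rho a\ge1.
\]
\end{lemma}
\begin{proof}
Let $g(z)=\sum_{j\ge0}S(j+1)z^j=(1-\E z^H)/(1-z)$. Since $H\in\G$, we have $g(z)\ge1/(1-\rho z)$ on $[0,1)$. Let $Z$ be the maximum of $K$ independent uniform variables on $[0,1]$, with $Z=0$ if $K=0$. Then $\E Z^j=y_j$, and therefore
\[
b=\frac{\E g(Z)}\mu\ge\E\frac{1-\rho}{1-\rho Z}=\E\beta_\mu(K),
\]
\[
\rho a=\E[\rho(1-Z)g(Z)]\ge\E\frac{\rho(1-Z)}{1-\rho Z}=1-\E\beta_\mu(K).
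\]
The third inequality is the sum of these two.
\end{proof}

Extend $\beta_\mu$ to real arguments $x>0$ by the formula in \eqref{beta}. The following estimates are proved in Appendix~\ref{appest}.

\begin{lemma}\label{est}
We have $I(1/2)<0.465$ and $0.61<\kappa<0.611$. For all $x>0$,
\begin{equation}\label{sandwich}
\frac1{2s+1}+\frac{2s}{2s+1}\,I\!\left(\frac x{\mu-1/2}\right)\le\beta_\mu(x)\le\frac1\mu+\rho\,I\!\left(\frac x\mu\right).
\end{equation}
Furthermore, \eqref{count} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
The bounds \eqref{count} are part of Lemma~\ref{est}. Let $m=k^*(\mu)$, so that $\beta_\mu(m-1)<\gamma\le\beta_\mu(m)$.

Suppose that $\mu\ge2$. Choose the distribution of $K\in\{m-1,m\}$ so that $\E\beta_\mu(K)=\gamma$. This choice depends only on $\mu$. Lemma~\ref{Gab} gives $b\ge\gamma$ and $a\ge(1-\gamma)/\rho=\gamma$, so Theorem~\ref{every} applies.

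Suppose that $1<\mu<2$. Then $m=1$ by \eqref{count}. The number $b$ is an affine function of $\PP(K=1)$. It equals $1/\mu<\gamma$ when $K\equiv0$, and it is at least $\beta_\mu(1)\ge\gamma$ when $K\equiv1$. Choose $\PP(K=1)$ so that $b=\gamma$. The last inequality of Lemma~\ref{Gab} then gives $a\ge\gamma$. Lemmas~\ref{short}, \ref{long} and~\ref{small} verify the hypothesis of Lemma~\ref{reduce} with $c=\gamma$.
\end{proof}

\section{Hardness with fewer samples}\label{sechard}
In this section we prove Theorem~\ref{hard} and Corollary~\ref{curve}. For the geometric horizon, $S(t)=\rho^{t-1}$. Put $u(n)=\max\{\beta_\mu(n),0.47\}$.

\subsection{A supersolution}
\begin{lemma}\label{super}
For every $n\in\N$,
\[
u(n-1)\ge\rho\,u(n)\qquad\text{and}\qquad u(n-1)\ge\frac1\mu+\rho\,\frac{n-1}n\,u(n).
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_\mu$. Separating the term $j=0$ in \eqref{beta} gives
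\begin{equation}\label{rec}
\beta(n-1)=\frac1\mu+\rho\,\frac{n-1}n\,\beta(n).
\end{equation}
By Lemma~\ref{est},
\[
\rho\beta(\mu/2)\le\rho(1-\rho)+0.465\rho^2\le\frac1{4\cdot0.535}<0.47 .
\]
If $n\le\mu/2$, then $\rho\beta(n)<0.47$, because $\beta$ is increasing. If $n\ge\mu/2$, then $\rho\beta(n)/n<1/\mu$, because $\beta(x)/x$ is decreasing. In that case \eqref{rec} gives $\beta(n-1)\ge\rho\beta(n)$. This proves the first inequality.

If $u(n)=\beta(n)$, the second inequality follows from \eqref{rec}. Otherwise $u(n)=u_0=0.47>\beta(n)$. The weights $\rho^j/\mu$ form a distribution of mean $s$, so Jensen's inequality gives $\beta(n)\ge n/(n+s)$. Hence $u_0s/n\ge1-u_0$, and
\[
\frac1\mu+\rho\,\frac{n-1}n\,u_0=\frac1\mu+\rho u_0-\frac{u_0s}{\mu n}\le\frac{u_0}\mu+\rho u_0=u_0\le u(n-1).\qedhere
\]
\end{proof}

\subsection{The hard instance}
We use Ramsey's theorem \cite{Ra}: if the $\ell$-element subsets of $\N$ are coloured with finitely many colours, then some infinite set has all its $\ell$-element subsets of the same colour.

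\begin{proof}[Proof of Theorem~\ref{hard}]
Fix an algorithm, $n\in\N$ and $\delta>0$. For $x\in\N^{k+t}$, let $p_t(x)$ be the probability that the algorithm stops exactly at step $t$ when the samples and the first $t$ values are $x$ and the game lasts at least $t$ steps. Along any one sequence these probabilities sum to at most $1$.

\medskip\noindent\textbf{Step 1.} We restrict to values on which the algorithm essentially uses only ranks. For $t\le n$, colour each $(k+t)$-element set by the list of numbers $\delta\lfloor p_t/\delta\rfloor$ over its $(k+t)!$ orderings. Apply Ramsey's theorem successively for $t=1,\ldots,n$. This yields an infinite set $V\subseteq\N$ and numbers $q_t(\sigma)\ge0$ such that
\[
q_t(\sigma)\le p_t(x)\le q_t(\sigma)+\delta
\]
whenever $t\le n$ and $x$ has distinct entries in $V$ with relative order $\sigma$. Let $z_t$ be the average of $q_t(\sigma)$ over the orders in which the last entry is the largest.

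\medskip\noindent\textbf{Step 2.} We bound the discounted sum of the $z_t$. Take $k+t$ elements of $V$, put the largest last, and shuffle the others uniformly. For $i<t$, the first $k+i$ entries are in uniform relative order. So the algorithm stops at step $i$ with probability at least $z_i/(k+i)$. It stops at step $t$ with probability at least $z_t$. Therefore
\[
0\le z_t\le R_t,\qquad\text{where}\quad R_t=1-\sum_{i<t}\frac{z_i}{k+i}.
\]
In particular $R_{t+1}=R_t-z_t/(k+t)\ge0$. We claim that
\[
R_t\,u(k+t-1)\ge\frac{z_t}\mu+\rho R_{t+1}\,u(k+t).
\]
Indeed, the right-hand side is affine in $z_t$, and the cases $z_t=0$ and $z_t=R_t$ follow from Lemma~\ref{super}. Multiplying by $\rho^{t-1}$ and summing gives
\begin{equation}\label{lp}
\sum_{t=1}^n\rho^{t-1}z_t\le\mu\,u(k).
\end{equation}

\medskip\noindent\textbf{Step 3.} We construct the distribution. Choose $v_1<\cdots<v_L<w$ in $V$. Let $\mathcal D$ put mass $1/L$ on $w$ and spread the remaining mass uniformly over $v_1,\ldots,v_L$. For $t\le n$, a union bound shows that the entries preceding $X_t$ are distinct and differ from $w$ with probability at least $1-(k+n)^2/L$. Given this event, their relative order is uniform. Hence, conditionally on $X_t=w$ and $H\ge t$, the algorithm stops at step $t$ with probability at most $z_t+\delta+(k+n)^2/L$. For $t>n$ we bound this probability by $1$. By \eqref{lp},
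\[
\E[X_\tau;\tau\le H]\le v_L+\frac{w\mu}L\left(u(k)+\delta+\frac{(k+n)^2}L+\rho^n\right).
\]
On the other hand,
\[
\E M_H\ge w\left(1-\E(1-1/L)^H\right)=\frac{w\mu}{L+s}.
\]
Let $w\to\infty$ in $V$, and then let $L\to\infty$. The competitive ratio is at most $u(k)+\delta+\rho^n$. Since $\delta$ and $n$ were arbitrary, it is at most $u(k)$. Finally, $u(k)<\gamma$ when $k<k^*(\mu)$, because $\gamma>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{curve}]
If $k\ge k^*(\mu)$, Theorem~\ref{main} achieves $\gamma$. By the geometric hardness result of \cite{ABGMW}, this cannot be exceeded even when $\mathcal D$ is known, in which case samples can be simulated.

If $k<k^*(\mu)$, take $K\equiv k$. Lemma~\ref{Gab} gives $b\ge\beta_\mu(k)$ and $a\ge(1-\beta_\mu(k))/\rho>\gamma$. By Theorem~\ref{every} the ratio is at least $\beta_\mu(k)$, and Theorem~\ref{hard} gives the matching upper bound.
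\end{proof}

\section{Conclusion}
On the $\G$ class, about $0.61\mu$ samples give the same worst-case ratio as full knowledge of an \textit{iid} distribution. They continue to do so for exchangeable values, and the number $k^*(\mu)$ cannot be lowered.

Two questions remain open. We do not determine the optimal ratio on $\G$ when $\beta_\mu(k)<0.47$, which for large $\mu$ includes the case of no samples. We also do not determine the exact ratio of the best-sample rule when both $a$ and $b$ exceed $\gamma$.

\appendix
\section*{Supplementary materials}

\section{Proofs omitted from Section~\ref{secevery}}

\subsection{Proof of Lemma~\ref{pointwise}}\label{apppoint}
Put $\xi=T(2d+1)=(2d+1)(d+1)$ and $\ell=r-k-1$. There are two possibilities.
\begin{itemize}
\item If $k=m-1$, then $\ell=d\le k$ and $2(\xi-T(\ell))=(\ell+1)(3\ell+2)$.
\item If $k=m$, then $\ell=d-1\le k-2$ and $2(\xi-T(\ell))=(\ell+3)(3\ell+4)$.
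\end{itemize}
In both,
\begin{equation}\label{facts}
k\ge1,\qquad0\le\ell\le k,\qquad\xi\ge(2\ell+1)(\ell+1),\qquad2(\xi-T(\ell))\le(k+1)(3\ell+4).
\end{equation}
Write $h=k+1+i$, with $i\ge-k$, and define
\[
\pi_t=\frac k{(k+t-1)(k+t)},\qquad a_h=\sum_{t=1}^h\pi_t=\frac h{k+h},\qquad D_h=\sum_{t=1}^h\pi_t\,T(\ell+1-t).
\]
Note that
\[
a_h-c_k=\frac{ki}{(2k+1+i)(2k+1)}.
\]
Since $f_r(k+t)=T(r)-T(\ell+1-t)$ and $f_r(h)=T(r)-T(\ell-i)$, inequality \eqref{cert} is equivalent to
\begin{equation}\label{goal}
\xi(a_h-c_k)+c_kT(\ell-i)\ge D_h.
\end{equation}

\paragraph{Case $i\le0$.}
Let $n=-i\in\{0,\ldots,k\}$. We have $D_h\le a_hT(\ell)$. So the left-hand side of \eqref{goal} minus its right-hand side is at least
\[
c_k\big(T(\ell+n)-T(\ell)\big)-(\xi-T(\ell))(c_k-a_h).
\]
By \eqref{facts}, this is at least
\[
\frac{(k+1)n}{2(2k+1)}\left[2\ell+n+1-\frac{k(3\ell+4)}{2k+1-n}\right].
\]
This vanishes for $n=0$. For $1\le n\le k$ we need the quantity
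\[
(2\ell+n+1)(2k+1-n)-k(3\ell+4)
\]
to be nonnegative. It is concave in $n$, so it suffices to check the endpoints. At $n=1$ it equals $k\ell\ge0$. At $n=k\ge2$ it equals $(k-2)(k-\ell)+1>0$.

\paragraph{Case $i\ge1$.}
If $\ell=0$, then $D_h=0$ and \eqref{goal} is clear. Assume $\ell\ge1$. Since $\pi_t\le1/(k+1)$,
\begin{equation}\label{Dh}
D_h\le\frac1{k+1}\sum_{x=0}^{\ell}T(x)=\frac{\ell+1}{6(k+1)}\,\ell(\ell+2).
\end{equation}
This bound does not depend on $i$, and the left-hand side of \eqref{goal} increases with $i$ for $i\ge\ell$. It therefore suffices to compare the two for $1\le i\le\ell$. In this range $i\le k$, so
\[
a_h-c_k\ge\frac{ki}{(3k+1)(2k+1)}\ge\frac i{6(k+1)},\qquad c_k\ge\frac12\ge\frac{\ell+1}{2(k+1)}.
\]
By \eqref{facts}, the left-hand side of \eqref{goal} is at least
\[
\frac{\ell+1}{6(k+1)}\big[(2\ell+1)i+3T(\ell-i)\big].
\]
Finally, with the integer $n=\ell-i\ge0$,
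\[
(2\ell+1)i+3T(n)-\ell(\ell+2)=i(i-1)+\frac{n(n-1)}2\ge0.
\]
Together with \eqref{Dh}, this proves \eqref{goal}.\qed

\subsection{Proof of Lemma~\ref{small}}\label{appsmall}
Let $\theta=\PP(K=1)=\bar K$, $\gamma'=1-\gamma$ and $\omega=\theta/(2\gamma')$. We use the identities $\gamma s=\mu\gamma'$ and $\gamma\mu=1+s\gamma'$.

Since $y_0=1$ and $y_j=\theta/(j+1)$ for $j\ge1$, the hypothesis $b=\gamma$ reads
\[
\theta\sum_{j\ge1}\frac{S(j+1)}{j+1}=s\gamma'.
\]
The sum lies between $S(2)/2$ and $s/2$. Hence $\omega\ge1$ and $S(2)\le s/\omega$.

By Lemma~\ref{return},
\[
\mu b-a=\sum_{j\ge0}S(j+1)\,\E\left[y_j(K)\left(1-\frac1{K+j+1}\right)\right]\ge\frac\theta2,
\]
where we kept only the term $j=0$. On the other hand, $\mu b-a\le\gamma s=\mu\gamma'$. Hence $\omega\le\mu$.

The brackets of $B_\gamma(2)$ with $j\ge2$ are nonnegative, and $\theta/2<\gamma$. Therefore
\begin{align*}
B_\gamma(2)&\ge2\gamma'-\frac\theta2-S(2)\left(\gamma-\frac\theta2\right)
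\ge\gamma'(2-\omega)-\frac s\omega(\gamma-\omega\gamma')\\
&=\gamma'\left(\mu+1-\omega-\frac\mu\omega\right)=\frac{\gamma'(\omega-1)(\mu-\omega)}\omega\ge0.
\end{align*}
This proves the lemma.\qed

\section{Proofs omitted from Section~\ref{secG}}

\subsection{Proof of Lemma~\ref{est}}\label{appest}
Let $\mathcal E$ be a standard exponential random variable. Then $I(x)=\E[x/(x+\mathcal E)]$ is concave and increases strictly from $0$ to $1$. We also have $I(x)=xe^xE_1(x)$, where
\[
E_1(x)=\int_x^\infty\frac{e^{-t}}t\,dt=-\gamma_{\mathrm E}-\log x+\sum_{n\ge1}\frac{(-1)^{n+1}x^n}{n\cdot n!}
\]
and $\gamma_{\mathrm E}$ is Euler's constant. To five decimal places, this alternating series gives
\[
I(0.5)=0.46146,\qquad I(0.61)=0.49998,\qquad I(0.611)=0.50030,
\]
which proves the numerical claims. Differentiation gives $I'(x)=(1+1/x)I(x)-1$, so $I'(\kappa)=(1-\kappa)/(2\kappa)>1/4$.

Since $\E e^{-j\mathcal E/x}=x/(x+j)$, summing the geometric series in \eqref{beta} yields
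\[
\beta_\mu(x)=\E\frac1{1+s(1-e^{-\mathcal E/x})}.
\]
For $t\ge0$ we have $t/(1+t)\le1-e^{-t}\le2t/(2+t)$, and hence
\[
\frac1{2s+1}+\frac{2s}{2s+1}\cdot\frac1{1+(\mu-1/2)t}\le\frac1{1+s(1-e^{-t})}\le\frac1\mu+\frac\rho{1+\mu t}.
\]
Setting $t=\mathcal E/x$ and taking expectations proves \eqref{sandwich}.

If $k\ge\kappa(\mu-1/2)$, the lower bound in \eqref{sandwich} gives $\beta_\mu(k)\ge(1+s)/(2s+1)=\gamma$. This proves the upper bound in \eqref{count}.

Conversely, suppose that $\beta_\mu(k)\ge\gamma$. The upper bound in \eqref{sandwich} and the concavity of $I$ give
\[
\frac12-\frac1{4\mu-2}=\frac{\gamma-1/\mu}\rho\le I\!\left(\frac k\mu\right)\le\frac12+I'(\kappa)\left(\frac k\mu-\kappa\right).
\]
Thus $\kappa-k/\mu\le4/(4\mu-2)\le2/\mu$, which is the lower bound in \eqref{count}.\qed

\end{document}
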